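\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Global control of the Kuramoto--Sivashinsky equation by one input]
{Global null controllability and stabilization of the Kuramoto--Sivashinsky equation with an outflow end by one scalar boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kuramoto--Sivashinsky equation $y_t+y_{xxxx}+\lambda y_{xx}+yy_x=0$ on $(0,1)$. At the left end the solution vanishes, and the only control is $y_{xx}(0,t)$. The right end is not controlled and carries the outflow conditions $y_{xx}=0$, $y_{xxx}=-\frac12\min(y,0)^2$. For every $\lambda>0$ and $\varepsilon>0$, we construct one open-loop signal which brings all initial data in $L^2$ into the ball of radius $\varepsilon$. We deduce that the system is globally null controllable, in a time independent of the data and with no exceptional value of $\lambda$. We also stabilize it globally and exponentially by a time-periodic feedback, made of a memory term and an on--off switch, which uses measurements at the controlled end only. The proofs combine an oscillating boundary layer, a flushing argument and a continuum of monotone steady states.
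\end{abstract}

\maketitle

{\it AMS Classification.} 35B40, 35K55, 93B05, 93D15.

\section{Introduction}\label{sec1}

The Kuramoto--Sivashinsky (KS) equation models flame fronts and falling films, and is a standard example of spatio-temporal chaos. Its boundary control has a long history (see \cite{BMWP,BKS,Ce,CGM,CM,CL,KF,LK,MPW,MK}). Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem \cite{CGSV} take one scalar control, the trace $\partial_x^2y(0,t)$, and let it depend on the past of $\partial_xy(0,\cdot)$. They obtain decay for small data when the anti-diffusion parameter satisfies $\lambda<\pi^2$, a range in which the uncontrolled equation is already stable. This leaves open whether such an actuator can master the equation when it is strongly unstable and the data are large. We answer this question for the system
\begin{equation}\label{1}
\left\{\begin{array}{ll}
\partial_ty+\partial_x^4y+\lambda\partial_x^2y+y\,\partial_xy=0, & x\in I:=(0,1),\ t>0,\\[1mm]
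y(0,t)=0,\quad \partial_x^2y(0,t)=u(t), & t>0,\\[1mm]
\partial_x^2y(1,t)=0,\quad \partial_x^3y(1,t)=G(y(1,t)), & t>0,\\[1mm]
y(x,0)=y_0(x), & x\in I,
\end{array}\right.
\end{equation}
where $u$ is the control and
\[
G(r)=-\tfrac12\min(r,0)^2 .
\]
Our only hypotheses are $\lambda>0$ and $y_0\in L^2(I)$.

\begin{remark}
\begin{itemize}
\item[(i)] The equation $\partial_ty+\nu_0\partial_x^4y+\nu_1y\partial_xy+\nu_2\partial_x^2y=0$, with $\nu_0,\nu_2>0$ and $\nu_1\ne0$, takes the above form after scaling $t$ and $y$. Then $\lambda=\nu_2/\nu_0$.
\item[(ii)] The first three boundary conditions are those of \cite{CGSV}. The fourth one replaces their condition $y(1,t)=0$, which we do not treat.
\item[(iii)] When $y(1,t)\ge0$, the right end carries the Neumann conditions $\partial_x^2y=\partial_x^3y=0$. The term $G$ only cancels the convective flux during backflow, like the outflow conditions of fluid mechanics \cite{BM,BF}. Without it, the uncontrolled system would have the exploding solutions $-x/(T-t)$. It does not enter the linearization at zero, which has at least $\sqrt\lambda/\pi-2$ unstable eigenvalues (Remark \ref{unstable}).
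\end{itemize}
\end{remark}

Let us describe what is known. Liu and Krsti\'c \cite{LK} stabilized the nonlinear equation from the boundary for $\lambda<4\pi^2$. For the clamped linear equation, one control gives null controllability outside a critical set of values of $\lambda$ \cite{Ce,CGM}. For the hinged nonlinear equation with our actuator, Coron and L\"u \cite{CL} proved local rapid stabilization, again outside a critical set. Two controls give local results for every $\lambda$ \cite{BKS,CM}, and regions of attraction are estimated in \cite{KF}. Large data are handled in \cite{Ga,RS} with the help of forces acting inside the domain. Finally, the feedback laws of \cite{BMWP,MPW} allow large $\lambda$ and large data. They use interior measurements and act through the boundary value of $y$, so as to exploit the energy flux $y^3/3$. Their estimates hold along strong solutions of the closed loop, whose existence is, to our knowledge, not established. In \eqref{1} this flux vanishes at the controlled end.

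We prove three results on \eqref{1}, each for every $\lambda>0$. First, one fixed signal $u$ brings all initial data simultaneously into any prescribed neighborhood of zero (Theorem \ref{main}). Second, every initial datum can be steered exactly to zero, with a time and a bound on the control that depend on $\lambda$ only (Theorem \ref{null}). Third, a time-periodic feedback with memory and a switch, using only $\partial_xy(0,\cdot)$ and $\partial_x^3y(0,\cdot)$, makes the origin globally exponentially stable (Theorem \ref{stab}). We are not aware of a published global controllability theorem for the unstable KS equation with one scalar control.

The proof rests on two observations. Fast oscillations of $u$ act as a second control, namely a Dirichlet value $y(0,t)$, but only of negative sign. Moreover, the stationary equation has a positivity property, which yields a continuum of increasing steady states compatible with this sign. The continuum joins arbitrarily small states to large ones, and a large one can be approached from every initial datum.

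Several of our tools have well-known sources. The use of oscillating controls goes back, for fluids, to Agrachev and Sarychev \cite{AS}, and our boundary layer is an analogue of steady streaming \cite{Ri}. Flushing by a large inviscid flow comes from Coron's return method \cite{Ch,Co}, and motion along steady states from Coron and Tr\'elat \cite{CT}. The damping effect of an increasing background profile was used in \cite{NST}. The final local step adapts the moment method \cite{FR} and the Lebeau--Robbiano iteration \cite{LR}.

Section \ref{sec2} contains the notation and the basic energy inequality. Section \ref{sec3} treats well-posedness and the oscillating controls. The signal common to all data is built in Section \ref{sec4}. It is applied to null controllability and stabilization in Section \ref{sec5}, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

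Derivatives are written as subscripts or primes. The norm of $L^2(I)$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ denotes its inner product, as well as the duality between $V'$ and
\[
V=\{\phi\in H^2(I):\ \phi(0)=0\}.
\]
On $H^2(I)$ we use the norm $\|\phi\|_V^2=\|\phi\|^2+\|\phi''\|^2$. We recall the interpolation inequalities
\begin{equation}\label{interp}
\|\phi\|_\infty\le C\|\phi\|^{3/4}\|\phi\|_V^{1/4},\qquad \|\phi'\|_\infty\le C\|\phi\|^{1/4}\|\phi\|_V^{3/4},
\end{equation}
and note that $|\phi(x)|\le x\|\phi'\|_\infty$ for $\phi\in V$. All constants may depend on $\lambda$. We fix a smooth non-increasing function $\psi$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$, and we set
\[
\mathcal S_T=C([0,T];L^2(I))\cap L^2(0,T;H^2(I)),\qquad \mathcal Ky=y_t+y_{xxxx}+\lambda y_{xx}+yy_x .
\]
For $y\in H^2(I)$ and $\phi\in V$, let
\[
a(y,\phi)=\int_0^1y''(\phi''+\lambda\phi)\,dx,\qquad
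\langle N(y),\phi\rangle=\int_0^1yy'\phi\,dx+G(y(1))\phi(1).
\]
By \eqref{interp}, with $C$ independent of $T$,
\begin{equation}\label{Nest}
\|N(y)-N(\tilde y)\|_{L^2(0,T;V')}\le C\big(\|y\|_{\mathcal S_T}+\|\tilde y\|_{\mathcal S_T}\big)\|y-\tilde y\|_{\mathcal S_T}.
\end{equation}
The residual $\mathcal E(y,u)$ is defined by
\[
\langle\mathcal E(y,u),\phi\rangle=\langle y_t,\phi\rangle+a(y,\phi)+\langle N(y),\phi\rangle+u\,\phi'(0),\qquad\phi\in V.
\]
If $y$ is smooth and satisfies the two conditions of \eqref{1} at $x=1$, then $\mathcal E(y,y_{xx}(0,\cdot))=\mathcal Ky$.

We shall need the auxiliary system in which $y(0,t)=0$ is replaced by $y(0,t)=d(t)$. Given $d\in C^1([0,T])$ and $u\in L^2(0,T)$, a \emph{solution with input $(d,u)$} is a function $y\in\mathcal S_T$ such that $y_t\in L^2(0,T;V')$, $y(0,t)=d(t)$ and $\mathcal E(y,u)=0$. The solutions of \eqref{1} are those with input $(0,u)$.

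\begin{lemma}\label{energy}
\begin{itemize}
\item[(i)] Let $y,\tilde y\in H^2(I)$ with $w=y-\tilde y\in V$, and let $\rho$ be smooth and positive on $[0,1]$. Then
\begin{equation}\label{Nrel}
\langle N(y)-N(\tilde y),\rho w\rangle\ge\frac12\int_0^1(\rho\tilde y'-\rho'\tilde y)w^2dx-\frac13\int_0^1\rho'w^3dx .
\end{equation}
\item[(ii)] Let $y$ be a solution with input $(d,u)$. Let $\tilde y$ have the same regularity and the same value at $x=0$, and put $f=\mathcal E(\tilde y,u)$ and $w=y-\tilde y$. Then
\begin{equation}\label{rel}
\frac d{dt}\|w\|^2+\|w_{xx}\|^2+\int_0^1\tilde y_xw^2dx\le\lambda^2\|w\|^2-2\langle f,w\rangle .
\end{equation}
Consequently,
\begin{equation}\label{gron}
\|w\|_{\mathcal S_T}\le C\big(\|w(\cdot,0)\|+\|f\|_{L^2(0,T;V')}\big),
\end{equation}
where $C$ depends only on bounds for $T$ and $\int_0^T\|\tilde y_x\|_\infty dt$.
\end{itemize}
\end{lemma}

\begin{proof}
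We have $yy'-\tilde y\tilde y'=(\tilde yw)'+ww'$. After integration by parts, the difference of the two sides of \eqref{Nrel} is $\rho(1)J$, where, with $r=y(1)$ and $s=\tilde y(1)$,
\[
J=(G(r)-G(s))(r-s)+\tfrac16(2r+s)(r-s)^2 .
\]
A direct computation gives
\[
6J=\begin{cases}
(2r+s)(r-s)^2,& r,s\ge0,\\
-(r+2s)(r-s)^2,& r,s\le0,\\
(s-r)(r^2+rs+s^2),& r\le0\le s,\\
(r-s)(2r^2-rs+2s^2),& s\le0\le r.
\end{cases}
\]
Hence $J\ge0$, which proves (i). For (ii), test the equation of $w$ with $2w$. Then use (i) with $\rho=1$ and $2\lambda|\langle w_{xx},w\rangle|\le\|w_{xx}\|^2+\lambda^2\|w\|^2$. Gronwall's lemma gives \eqref{gron}.
\end{proof}

\section{Well-posedness of the problem and oscillating controls}\label{sec3}

From now on, $y(t)$ stands for $y(\cdot,t)$ when it appears inside a norm.

\subsection{Well-posedness of the auxiliary system}

\begin{theorem}\label{wp}
\begin{itemize}
\item[(i)] For each $(y_0,d,u)\in L^2(I)\times C^1([0,T])\times L^2(0,T)$, there is a unique solution with initial datum $y_0$ and input $(d,u)$. The map $(y_0,d,u)\mapsto y\in\mathcal S_T$ is Lipschitz on bounded sets. If $d=0$, then
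\begin{equation}\label{linbound}
\|y\|_{\mathcal S_T}\le C\big(\|y_0\|+\|u\|_{L^2(0,T)}\big),
\end{equation}
where $C$ depends only on a bound for $T$.
\item[(ii)] There is $R>0$ such that every solution with input $(0,0)$ satisfies $\|y(t)\|\le R/t$ for $0<t\le1$. It also satisfies $\|y(t)\|\le e^{\lambda^2t/2}\|y_0\|$ for $t\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply the Galerkin method to $y-d(t)\in V$. Lemma \ref{energy}, with $\tilde y=d(t)$, bounds the approximations in $\mathcal S_T$. Then \eqref{Nest} bounds their time derivatives in $L^2(0,T;V')$. The Aubin--Lions lemma gives compactness in $L^2(0,T;C^1(\bar I))$, which suffices to pass to the limit. The same estimate gives \eqref{linbound}.

If $y_1,y_2$ are solutions with inputs $(d_1,u_1)$ and $(d_2,u_2)$, apply \eqref{gron} and \eqref{Nest} with $y=y_1$ and $\tilde y=y_2+d_1-d_2$. This gives uniqueness and the Lipschitz property.

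(ii) The second bound is \eqref{rel} with $\tilde y=0$. For the first one, let $y_0\ne0$ and $s=1/\|y_0\|$. The function $\tilde y=x/(t+s)$ is a solution with input $(0,0)$. By \eqref{rel}, for $t\le1$,
\[
\|y(t)\|\le\frac1t+e^{\lambda^2/2}\Big(\frac st\Big)^{1/2}\Big(\|y_0\|+\frac1s\Big)=\frac1t+C\Big(\frac{\|y_0\|}t\Big)^{1/2}.
\]
Apply this between the times $t/2$ and $t$. The finite number $m=\sup_{0<t\le1}t\|y(t)\|$ then satisfies $m\le2+2C\sqrt m$, so it is bounded independently of $y_0$.
\end{proof}

\subsection{Replacing the Dirichlet input by oscillations}

\begin{theorem}\label{relax}
Let $d=-h^2$, where $h\in C_c^\infty(0,T)$ is real. Let $u\in L^2(0,T)$ and $R_1,\varepsilon>0$. There is $u^*\in C_c^\infty(0,T)$ with the following property. Whenever $\|y_0\|\le R_1$, the solutions $y$ and $y^*$ with initial datum $y_0$ and inputs $(d,u)$ and $(0,u^*)$ satisfy
\[
\|y^*(T)-y(T)\|\le\varepsilon .
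\]
\end{theorem}

\begin{proof}
{\bf Step 1: the profiles.} Let $\mathcal P$ be the algebra of real functions of $(t,X,\theta)$ that are finite sums of terms
\[
q(t)X^me^{-\zeta X}e^{in\theta},\qquad q\in C_c^\infty((0,T);\mathbb C),\quad m\in\mathbb N\cup\{0\},\quad \operatorname{Re}\zeta>0,\quad n\in\mathbb Z.
\]
Let $\mathcal D=\partial_\theta+\partial_X^4$, and denote the mean in $\theta$ by a bar. For every $F\in\mathcal P$ there is $B\in\mathcal P$, with the same frequencies $n$, such that
\begin{equation}\label{solve}
\mathcal DB=F,\qquad B|_{X=0}=\frac16\int_0^\infty X^3\,\overline F\,dX .
\end{equation}
Indeed, $in+\partial_X^4$ maps the space of polynomials times $e^{-\zeta X}$ onto itself. If $n\neq0$, we cancel the value at $X=0$ by adding a multiple of $e^{-\zeta X}e^{in\theta}$ with $\zeta^4=-in$ and $\operatorname{Re}\zeta>0$. If $n=0$, the value at $X=0$ follows from four integrations by parts.

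The numbers $\zeta_1=e^{-i\pi/8}$ and $\zeta_2=e^{3i\pi/8}$ satisfy $\zeta^4=-i$. Set
\[
B_{-3}=\kappa\,h(t)\operatorname{Re}\big[e^{i\theta}(e^{-\zeta_1X}-e^{-\zeta_2X})\big],
\]
where the constant $\kappa>0$ is chosen so that $\frac14\int_0^\infty X^2\overline{B_{-3}^2}\,dX=h^2$. Then $\mathcal DB_{-3}=0$ and $B_{-3}|_{X=0}=0$. Using \eqref{solve}, define successively
\begin{align*}
\mathcal DB_0&=-\tfrac12\partial_X(B_{-3}^2), & \mathcal DB_1&=-\lambda\partial_X^2B_{-3},\\
\mathcal DB_3&=-\partial_X\big((B_0+d)B_{-3}\big), & \mathcal DB_4&=-\lambda\partial_X^2B_0-\partial_X(B_1B_{-3}).
\end{align*}
The profiles $B_1$ and $B_3$ contain odd frequencies only, so they vanish at $X=0$. Moreover, $B_4|_{X=0}=q_4(t)$ for some $q_4\in C_c^\infty(0,T)$, and
\[
B_0|_{X=0}=\frac14\int_0^\infty X^2\overline{B_{-3}^2}\,dX=-d .
\]

{\bf Step 2: the boundary layer.} For small $\delta>0$, let
\[
B(x,t)=\sum_{j\in\{-3,0,1,3,4\}}\delta^jB_j(t,x/\delta^2,t/\delta^8).
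\]
Then $B(0,t)=-d+\delta^4q_4$, and $B$ vanishes near $t=0$ and $t=T$. In the variables $(t,X,\theta)$,
\[
\delta^8(\mathcal KB+dB_x)=(\mathcal D+\lambda\delta^4\partial_X^2+\delta^8\partial_t)B+\delta^6(B+d)\partial_XB .
\]
By Step 1, all terms of order $\delta^j$ with $j\le4$ cancel. Hence, for some $\gamma>0$,
\[
|\mathcal KB+dB_x|+|B|+\delta^2|B_x|\le C\delta^{-3}e^{-\gamma x/\delta^2}.
\]
Passing to $\hat B=\psi B$ produces exponentially small errors. Therefore
\begin{equation}\label{layer}
\int_0^1\Big(x|\mathcal K\hat B+d\hat B_x|+(x+\delta^4)|\hat B|+x^2|\hat B_x|\Big)dx\le C\delta .
\end{equation}

{\bf Step 3: comparison.} Let $y^\delta$ be the solution with initial datum $y_0$ and input $(d-\delta^4q_4,u)$. By Theorem \ref{wp}, $y^\delta$ is bounded in $\mathcal S_T$ and $\|y^\delta-y\|_{\mathcal S_T}\le C\delta^4$, uniformly for $\|y_0\|\le R_1$. Put
\[
\tilde y=y^\delta+\hat B,\qquad u^*=u+B_{xx}(0,\cdot).
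\]
Then $\tilde y(0,t)=0$, the control $u^*$ does not depend on $y_0$, and
\[
f=\mathcal E(\tilde y,u^*)=(\mathcal K\hat B+d\hat B_x)+\big((y^\delta-d)\hat B\big)_x .
\]
Since $|y^\delta-d|\le C\delta^4+x\|y_x^\delta\|_\infty$, estimate \eqref{layer} gives, for $w\in V$,
\[
|\langle f,w\rangle|\le C\delta(1+\|y^\delta\|_V)\|w\|_V,\qquad \Big|\int_0^1\hat B_xw^2dx\Big|\le C\delta\|w\|_V^2 .
\]
Let $w=y^*-\tilde y$. For small $\delta$, inequality \eqref{rel} becomes
\[
\frac d{dt}\|w\|^2\le C(1+\|y^\delta\|_V)\|w\|^2+C\delta^2(1+\|y^\delta\|_V)^2 .
\]
As $w$ vanishes at $t=0$ and $\hat B$ vanishes at $t=T$, we obtain $\|y^*(T)-y(T)\|\le C\delta$. Fix $\delta$ with $C\delta\le\varepsilon/2$. Finally, approximate $u^*$ in $L^2(0,T)$ by an element of $C_c^\infty(0,T)$ and use Theorem \ref{wp}(i).
\end{proof}

\section{Behavior of all solutions under one signal}\label{sec4}

\begin{theorem}\label{main}
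Let $\lambda>0$ and $\varepsilon>0$. There exist $T>0$ and $g\in C_c^\infty(0,T)$ such that, for every $y_0\in L^2(I)$, the solution of \eqref{1} with $u=g$ satisfies $\|y(T)\|\le\varepsilon$.
\end{theorem}

\begin{remark}
The proof first pushes every solution to a distance $O(M^{5/6})$ from a large constant $M$. Next, a steady state near that constant attracts a ball whose radius has the larger order $M^{7/8}$. At that point the initial datum is forgotten, so it remains to steer one known state towards zero.
\end{remark}

\subsection{Flushing the interval}
Let $R$ be the constant of Theorem \ref{wp}(ii).

\begin{lemma}\label{flush}
There is $C_0>0$ with the following property. For every $M\ge2$ there are $\tau_M\in(0,1)$ and $u_M\in C^\infty([0,\tau_M])$ such that every solution with input $(0,u_M)$ and $\|y_0\|\le R$ satisfies
\[
\|y(\tau_M)-M\|\le C_0M^{5/6}.
\]
\end{lemma}

\begin{proof}
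The equilibrium $\Phi=1$ of $\Phi'''=\frac12(1-\Phi^2)$ is hyperbolic, and its only stable eigenvalue is $-1$. Take a solution on its stable manifold with $\Phi<1$ near $+\infty$. On any half-line $[X,\infty)$ where $0\le\Phi<1$, integration from $+\infty$ gives $\Phi''<0$ and $\Phi'>0$. Followed backwards, this increasing concave function reaches zero at a finite point. After a translation,
\[
\Phi(0)=0,\qquad\Phi'>0\ \hbox{ on }[0,\infty),
\]
and $\Phi-1$ and all its derivatives are $O(e^{-X/2})$.

Let $s=1-t$, $s_1=M^{-5/6}$ and $\tau_M=1-s_1$. For $0\le t\le\tau_M$, define
\[
c=\frac{M^{1/6}}s,\qquad Y=c-\frac xs,\qquad W=c\,\big(\Phi(c^{1/3}x)-1\big),\qquad\tilde y=Y+\psi W,
\]
and $u_M=\tilde y_{xx}(0,\cdot)$. Then $\tilde y(0,t)=0$. The conditions at $x=1$ hold, because $\tilde y$ is affine near $x=1$ and $\tilde y(1,t)>0$. Since $W\le0$, $W_x\ge0$ and $\psi'\le0$, we have $\tilde y_x\ge-1/s$.

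We have $\mathcal KY=0$ and $W_{xxxx}+(c+W)W_x=0$. Therefore
\[
\mathcal K(Y+W)=W_t+\lambda W_{xx}-\frac{(xW)_x}s .
\]
As $c_t=c/s$, this is bounded by $C(c/s+c^{5/3})\exp(-c^{1/3}x/4)$. Since $1\le 1/s\le c$, the errors due to $\psi$ are bounded by a power of $c$ times $\exp(-c^{1/3}/16)$, hence by a constant. Thus $f=\mathcal K\tilde y$ satisfies
\[
\|f\|\le C\big(c^{5/6}/s+c^{3/2}\big).
\]
By \eqref{rel}, $w=y-\tilde y$ satisfies $\frac d{dt}\|w\|^2\le(\lambda^2+1/s)\|w\|^2+2\|f\|\|w\|$. Consequently,
\begin{align*}
\|w(\tau_M)\|&\le Cs_1^{-1/2}\Big(\|w(0)\|+\int_{s_1}^1s^{1/2}\|f\|\,ds\Big)\\
&\le CM^{5/12}\Big(R+M^{1/6}+M^{5/36}s_1^{-1/3}+M^{1/4}\log M\Big)\le CM^{5/6}.
\end{align*}
At $t=\tau_M$ we have $c=M$, so that $\|\tilde y-M\|\le s_1^{-1}+\|W\|\le CM^{5/6}$.
\end{proof}

\subsection{Increasing steady states}
We call \emph{increasing steady state} a smooth function $U$ on $[0,1]$ such that
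\begin{equation}\label{steady}
U''''+\lambda U''+UU'=0,\qquad U'>0,\qquad U(1)>0,\qquad U''(1)=U'''(1)=0 .
\end{equation}
It is a solution with the constant input $(U(0),U''(0))$.

\begin{lemma}\label{basin}
There are $\kappa_0>0$ and $M_0\ge2$ with the following property. Let $U$ be an increasing steady state with $U(1)=M\ge M_0$ and $-1\le U(0)\le0$. Then every solution with input $(U(0),U''(0))$ and $\|y_0-M\|\le\kappa_0M^{7/8}$ satisfies $\|y(t)-U\|\le Me^{-t}$ for $t\ge0$.
\end{lemma}

\begin{proof}
The function $D=M-U$ is decreasing, and $0\le D\le M+1$. Integrating \eqref{steady} from $x$ to $1$ gives
\[
-D'''-\lambda D'=\tfrac12(M^2-U^2)+\lambda U'(1)\ge\tfrac M4D .
\]
Let $[\xi,\xi+\ell]\subset[0,1]$. Multiply by $\chi((x-\xi)/\ell)$, where $\chi\ge0$ is a fixed nonzero element of $C_c^\infty(0,1)$, and integrate by parts. By monotonicity,
\[
M\,D(\xi+\ell)\le C_1\ell^{-3}D(\xi).
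\]
Choose $\ell=(eC_1/M)^{1/3}$, which is at most $1$ for large $M$. Iteration gives $D(x)\le CMe^{-x/\ell}$, and so
\begin{equation}\label{Dest}
\|D\|\le CM^{5/6},\qquad\int_0^1x^2D\,dx\le C .
\end{equation}

Let $w=y-U$, $\rho=2-x$ and $E=\int_0^1\rho w^2dx$, so that $\|w\|^2\le E\le2\|w\|^2$. We test the equation of $w$ with $\rho w$. By \eqref{interp},
\[
a(w,\rho w)=\int_0^1\big(\rho w_{xx}^2-2w_xw_{xx}+\lambda\rho ww_{xx}\big)dx\ge\tfrac12\|w\|_V^2-C\|w\|^2 .
\]
By \eqref{Nrel}, \eqref{Dest}, \eqref{interp} and Young's inequality,
\begin{align*}
\langle N(y)-N(U),\rho w\rangle&\ge\frac12\int_0^1(M-D)w^2dx-\frac13\|w\|_\infty\|w\|^2\\
&\ge\frac M2\|w\|^2-C\|w_x\|_\infty^2-C\|w\|^{11/4}\|w\|_V^{1/4}\\
&\ge\Big(\frac M2-C-C\|w\|^{8/7}\Big)\|w\|^2-\frac12\|w\|_V^2 .
\end{align*}
Hence
\[
E'\le-\big(M-C_2-C_2\|w\|^{8/7}\big)\|w\|^2 .
\]
Choose $\kappa_0\le\frac13$ with $C_2(3\kappa_0)^{8/7}\le\frac12$. For large $M$, we have $E'\le-2E$ as long as $E\le9\kappa_0^2M^{7/4}$. Also, \eqref{Dest} gives $\|w(0)\|\le2\kappa_0M^{7/8}$ for large $M$, so that $E(0)\le8\kappa_0^2M^{7/4}$. It follows that $E(t)\le E(0)e^{-2t}\le M^2e^{-2t}$ for all $t\ge0$.
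\end{proof}

\begin{lemma}\label{branch}
Let $0<\sigma_1<\sigma_2$. For every sufficiently small $\eta>0$ there is a set $\Gamma$ of increasing steady states, connected in $C^1(\bar I)$, such that $U(0)=-\eta$ for all $U\in\Gamma$, and $U(1)$ takes both values $\sigma_1$ and $\sigma_2$ on $\Gamma$.
\end{lemma}

\begin{proof}
We shoot from the right end. For $\sigma>0$ and $p\ge0$, let $Z(\xi)$ solve
\[
Z''''+\lambda Z''=ZZ',\qquad(Z,Z',Z'',Z''')(0)=(\sigma,-p,0,0).
\]
The function $P=-Z'$ satisfies $P'''+\lambda P'=ZP$, that is,
\begin{equation}\label{positive}
P(\xi)=p+\int_0^\xi\frac{1-\cos\big(\sqrt\lambda(\xi-s)\big)}\lambda\,Z(s)P(s)\,ds .
\end{equation}
In particular, the solution exists as long as $Z$ is bounded. The kernel in \eqref{positive} is nonnegative, whatever $\lambda$ is. So if $p>0$, then $P\ge p$ until $Z$ vanishes. Hence $Z$ has a first zero $\ell_0(\sigma,p)\le\sigma/p$, and this zero is simple.

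For $p=0$ we have $Z\equiv\sigma$. By continuous dependence, there is $p_1\in(0,\sigma_2)$ such that $\ell_0(\sigma,p_1)>1$ for all $\sigma\in[\sigma_1,\sigma_2]$. With $p_2=2\sigma_2$ we have $\ell_0(\sigma,p_2)\le\frac12$.

Let $Q=[\sigma_1,\sigma_2]\times[p_1,p_2]$. By the implicit function theorem and the compactness of $Q$, for small $\eta$ the function $Z$ keeps a negative derivative until it reaches the value $-\eta$, at a point $\ell_\eta(\sigma,p)$. The function $\ell_\eta$ is continuous on $Q$ and tends uniformly to $\ell_0$ as $\eta\to0$. Thus $\ell_\eta-1$ has opposite signs on the sides $p=p_1$ and $p=p_2$. By the one-dimensional case of the Leray--Schauder continuation principle, its zero set has a connected component meeting both sides $\sigma=\sigma_1$ and $\sigma=\sigma_2$. The functions $U(x)=Z(1-x)$ given by this component form the set $\Gamma$.
\end{proof}

\subsection{Moving along the steady states}
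Let $\eta$ and $\Gamma$ be as in Lemma \ref{branch}. An input $(d,u)$ on an interval $[0,T]$ is \emph{admissible} if $d<0$ and $d+\eta\in C_c^\infty(0,T)$. We write $y_0\rightsquigarrow y_1$ if admissible inputs, of any duration, steer $y_0$ arbitrarily close to $y_1$ in $L^2(I)$. Admissible inputs can be concatenated, so this relation is transitive by Theorem \ref{wp}.

\begin{lemma}\label{move}
For all $U_1,U_2\in\Gamma$, we have $U_1\rightsquigarrow U_2$.
\end{lemma}

\begin{proof}
Since $\Gamma$ is connected, it suffices to prove the claim for all $U_1,U_2$ in a neighborhood of any given $U_*\in\Gamma$.

For $z_0\in L^2(I)$ and $h=(h_0,h_1)\in C_c^\infty(0,1)^2$, let $z$ solve, for $0<t<1$,
\[
\left\{\begin{array}{l}
z_t+z_{xxxx}+\lambda z_{xx}+(U_*z)_x=0,\qquad z(\cdot,0)=z_0,\\
z(0,t)=h_0,\quad z_{xx}(0,t)=h_1,\quad z_{xx}(1,t)=z_{xxx}(1,t)=0 .
\end{array}\right.
\]
Write $z(\cdot,1)=\mathcal Tz_0+\mathcal Lh$. The underlying bilinear form is coercive on $V$ up to a multiple of the $L^2$ norm. So the homogeneous problem generates an analytic semigroup, and $\mathcal T$ is compact.

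We claim that $\mathcal L$ has dense range. Let $\varphi_1$ be orthogonal to this range, and let $\varphi$ be the solution of the adjoint problem with $\varphi(\cdot,1)=\varphi_1$. It is smooth for $t<1$, and
\[
-\varphi_t+\varphi_{xxxx}+\lambda\varphi_{xx}-U_*\varphi_x=0,\qquad\varphi(0,t)=\varphi_{xx}(0,t)=0 .
\]
At $x=1$ it satisfies $\varphi_{xx}+\lambda\varphi=0$ and $\varphi_{xxx}+\lambda\varphi_x=U_*\varphi$. Integration by parts gives
\[
0=\langle\mathcal Lh,\varphi_1\rangle=-\int_0^1\Big[h_0(\varphi_{xxx}+\lambda\varphi_x)(0,t)+h_1\varphi_x(0,t)\Big]dt .
\]
Hence all four Cauchy data of $\varphi$ vanish on $\{0\}\times(0,1)$. The coefficient $U_*$ is real analytic near $[0,1]$, and every smooth curve $x=\xi(t)$ is noncharacteristic. Holmgren's theorem, applied along families of parabolas, gives $\varphi=0$ on $I\times(0,1)$. So $\varphi_1=0$, and the claim holds.

Approximate $\mathcal T$ by an operator of finite rank, and then a basis of the range of that operator by elements of the range of $\mathcal L$. This gives a bounded linear map $\mathcal H$, from $L^2(I)$ into a finite-dimensional subspace of $C_c^\infty(0,1)^2$, such that $\|\mathcal T+\mathcal L\mathcal H\|\le\frac14$.

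Now let $U\in\Gamma$ and $y_0=U+z_0$, with $\|U-U_*\|_{C^1}\le r$ and $\|z_0\|\le r$. Take $h=\mathcal Hz_0$, and apply the input $(-\eta+h_0,\,U''(0)+h_1)$. It is admissible if $r$ is small. The residual $f$ of $\tilde y=U+z$ is given by
\[
\langle f,\phi\rangle=\big\langle((U-U_*)z)_x+zz_x,\phi\big\rangle+G\big(U(1)+z(1,t)\big)\phi(1).
\]
Since $U(1)>0$, we have $|G(U(1)+z(1,t))|\le\frac12z(1,t)^2$. Also $\|z\|_{\mathcal S_1}\le C\|z_0\|$. Hence $\|f\|_{L^2(0,1;V')}\le Cr\|z_0\|$. For small $r$, \eqref{gron} gives
\[
\|y(\cdot,1)-U\|\le\big(\tfrac14+Cr\big)\|z_0\|\le\tfrac12\|z_0\| .
\]
Iterating, we get $y_0\rightsquigarrow U$. This applies to any two elements of $\Gamma$ within distance $r/2$ of $U_*$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We first apply $u=0$ for one unit of time. By Theorem \ref{wp}(ii), it then suffices to treat data with $\|y_0\|\le R$.

Fix $M\ge M_0$ such that $C_0M^{5/6}+1\le\kappa_0M^{7/8}$. Fix a smooth function $\chi_1$ on $[0,\tau_M]$, equal to $0$ near $0$ and to $1$ near $\tau_M$. Fix a smooth function $\chi_2$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. Let $\sigma\in(0,1)$. Choose $\eta\in(0,\sigma)$ so small that:
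\begin{itemize}
\item Lemma \ref{branch} applies with $\sigma_1=\sigma$ and $\sigma_2=M$;
\item replacing the input $(0,u_M)$ by $(-\eta\chi_1^2,u_M)$ changes the state at time $\tau_M$ by at most $1$ in norm, for all $\|y_0\|\le R$.
\end{itemize}
The second requirement can be met by Theorem \ref{wp}(i).

Take $U^+,U^-\in\Gamma$ with $U^+(1)=M$ and $U^-(1)=\sigma$. By monotonicity, $\|U^-\|\le\sigma$. By Lemma \ref{move} and continuous dependence, there are $r\in(0,1)$ and one admissible input that steers the whole ball $\|y_0-U^+\|\le r$ into the ball $\|y-U^-\|\le\sigma$.

We now concatenate four inputs.
\begin{itemize}
\item[(1)] The input $(-\eta\chi_1^2,u_M)$. By Lemma \ref{flush}, it leads to $\|y-M\|\le\kappa_0M^{7/8}$.
\item[(2)] The constant input $(-\eta,(U^+)''(0))$, during a time $\log(M/r)$. By Lemma \ref{basin}, it leads to $\|y-U^+\|\le r$.
\item[(3)] The admissible input just chosen. It leads to $\|y\|\le2\sigma$.
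\item[(4)] The input $(-\eta\chi_2^2,0)$, during one unit of time. By Theorem \ref{wp}(i), it leads to $\|y\|\le C\sigma$, with $C$ independent of $\sigma$ and $\eta$.
\end{itemize}
The resulting input $(d,u)$ does not depend on $y_0$. Moreover $d=-h^2$, with $h$ smooth and compactly supported. Choose $\sigma$ so that $C\sigma\le\varepsilon/2$. Theorem \ref{relax} then replaces $(d,u)$ by an input $(0,g)$, with a further error of at most $\varepsilon/2$. \qed

\section{Application to null controllability and stabilization}\label{sec5}

\subsection{The linearized system associated to (\ref{1})}
The linearization at zero reads
\begin{equation}\label{lin}
\langle w_t,\phi\rangle+a(w,\phi)+u\,\phi'(0)=0,\qquad\phi\in V,
\end{equation}
with $w(0,t)=0$. The operator of the form $a$ is $Aw=w''''+\lambda w''$, with the conditions
\[
w(0)=w''(0)=w''(1)=w'''(1)=0 .
\]
It has compact resolvent, and $\|e^{-tA}w\|_V\le Ct^{-1/2}\|w\|$ for $0<t\le1$. The adjoint $A^*$ has the same expression, with the conditions
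\[
\varphi(0)=\varphi''(0)=0,\qquad(\varphi''+\lambda\varphi)(1)=(\varphi''+\lambda\varphi)'(1)=0 .
\]
We compare $A$ with the self-adjoint problem
\begin{equation}\label{sa}
\phi''''+\lambda\phi''=\mu\phi,\qquad\phi(0)=\phi''(0)=\phi(1)=\phi'(1)=0 .
\end{equation}
Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues, let $(\phi_k)$ be an orthonormal basis of eigenfunctions, and let $k_0$ be the number of nonpositive $\mu_k$. Put $w_k=\langle w,\phi_k''\rangle$ and $b_k=-\phi_k'''(0)$. If $\mu_k\ne0$, put $e_k=(\phi_k''+\lambda\phi_k)/\mu_k$. Finally, let $\Pi$ be the spectral projection of $A$ for its eigenvalues in $(-\infty,0]$, let $H_0$ be its range, and let $A_0=A|_{H_0}$.

\begin{lemma}\label{spec}
For every $\lambda>0$, the following assertions hold.
\begin{itemize}
\item[(i)] We have $\mu_k\sim\pi^4k^4$, $\inf_{k>k_0}(\mu_{k+1}-\mu_k)>0$ and $\inf_k|b_k|>0$.
\item[(ii)] Each $w\in V$ has the expansion $w=\Pi w+\sum_{k>k_0}w_ke_k$, and $\|w\|_V^2$ is equivalent to $\|\Pi w\|^2+\sum_{k>k_0}w_k^2$. For some $b_0\in H_0$, the solutions of \eqref{lin} satisfy
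\[
(\Pi w)_t+A_0\Pi w=b_0u,\qquad(w_k)_t+\mu_kw_k=b_ku .
\]
\item[(iii)] The finite-dimensional system $(A_0,b_0)$ is controllable, and it is observable through the output $w\mapsto w'(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a real solution of $\phi''''+\lambda\phi''=\mu\phi$, the quantity
\[
\mathcal Q(\phi)=2\phi'\phi'''-(\phi'')^2+\lambda(\phi')^2-\mu\phi^2
\]
is constant. If $\phi$ solves \eqref{sa} and $\phi'''(0)=0$, this gives $\lambda\phi'(0)^2=-\phi''(1)^2$, so all Cauchy data at $0$ vanish. Thus
\begin{equation}\label{hautus}
\phi\hbox{ solves \eqref{sa} and }\phi'''(0)=0\quad\Longrightarrow\quad\phi=0 .
\end{equation}

(i) Write a positive eigenvalue as $\mu=\omega^2\beta^2$, with $\omega^2=\beta^2+\lambda$ and $\omega,\beta>0$. Its eigenfunction is a multiple of
\[
\sin\omega x-\sin\omega\,\frac{\sinh\beta x}{\sinh\beta},
\]
so the eigenvalue is simple. It is determined by $\omega\cos\omega=\beta\coth\beta\,\sin\omega$. The large roots are $\omega=j\pi+\pi/4+o(1)$, one for each large integer $j$. This gives the assertions on $\mu_k$, as well as $|b_k|\to\infty$ and $\|e_k\|\le Ck^{-2}$. By \eqref{hautus}, no $b_k$ vanishes.

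(ii) We have $\phi_k''\in V$. For $w\in V$ and $k\ge1$,
\begin{equation}\label{coord}
w_k=\langle w'',\phi_k\rangle,\qquad a(w,\phi_k'')=\mu_kw_k .
\end{equation}
So an eigenfunction of $A$ either has the eigenvalue $\mu_k$ for some $k$ with $w_k\neq0$, or is a multiple of $x$ and has the eigenvalue $0$. In particular, the spectrum of $A$ is real.

Let $F=\{w\in V: w_k=0\hbox{ for all }k>k_0\}$. By \eqref{coord}, $H_0\subset F$. Conversely, $F$ is an $A$-invariant subspace of $\mathcal D(A)$, of dimension $k_0+1$, on which $A$ has no positive eigenvalue. Hence $F=H_0$.

Next, $e_k''=\phi_k$ and $Ae_k=\mu_ke_k$. Since $\sum\|e_k\|^2<\infty$, the series $\sum_{k>k_0}w_ke_k$ converges in $V$, and it differs from $w$ by an element of $F$. This proves the expansion and the equivalence of norms. The differential equations follow by testing \eqref{lin} with $\phi_k''$ and with the elements $\varphi$ of the range of $\Pi^*$. For the latter, $\langle b_0,\varphi\rangle=-\varphi'(0)$.

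(iii) We use the Hautus test, and may take all eigenfunctions real. Let $A^*\varphi=\mu\varphi$ and $\varphi'(0)=0$. Then $\phi=\varphi''+\lambda\varphi$ satisfies $\phi''=\mu\varphi$. So $\phi$ solves \eqref{sa} and $\phi'''(0)=0$. By \eqref{hautus}, $\varphi''+\lambda\varphi=0$. Since $\varphi(0)=\varphi'(0)=0$, we get $\varphi=0$. This proves controllability.

Now let $Aw=\mu w$, with $\mu\le0$ and $w'(0)=0$. Comparing the values of $\mathcal Q(w')$ at both ends gives $w'''(0)^2=\mu w'(1)^2\le0$. So all Cauchy data of $w$ at $0$ vanish, and $w=0$. This proves observability.
\end{proof}

\begin{remark}\label{unstable}
Every negative $\mu_k$ is an eigenvalue of $A$, with eigenfunction $e_k$. The form $\|\phi''\|^2-\lambda\|\phi'\|^2$ is negative definite on the span of the functions $\sin k\pi x$ with $k\pi<\sqrt\lambda$. The condition $\phi'(1)=0$ removes at most one dimension. So there are at least $\sqrt\lambda/\pi-2$ unstable eigenvalues.
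\end{remark}

\subsection{Null controllability of (\ref{1})}

\begin{theorem}\label{null}
For every $\lambda>0$ there are $T,C>0$ with the following property. For every $y_0\in L^2(I)$ there is $u\in C([0,T])$, with $|u|\le C$, such that the solution of \eqref{1} satisfies $y(\cdot,T)=0$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, it suffices to treat small data, with a control that vanishes at the initial time.

{\bf Step 1: a linear estimate.} Let $\ell=\ell_n=n^{-3/2}$. We claim that, for every large integer $n$ and every $w^0\in L^2(I)$, there is $u\in C_c^\infty(0,3\ell)$ such that the solution of \eqref{lin} with initial datum $w^0$ satisfies
\begin{equation}\label{step}
\|u\|_\infty\le e^{n^2}\|w^0\|,\qquad\|w(3\ell)\|\le e^{-n^{5/2}}\|w^0\| .
\end{equation}
Let $\Pi_n$ be the projection onto $H_n=H_0\oplus\operatorname{span}\{e_k:k_0<k\le n\}$ given by Lemma \ref{spec}(ii). Let $A_n=A|_{H_n}$ and $b=b_0+\sum_{k_0<k\le n}b_ke_k$. Fix $\chi_0\in C_c^\infty(0,1)$, nonnegative and of integral $1$, with $|\chi_0^{(j)}|\le C^{j+1}(j!)^2$. Put $\tau=n^{-4}$ and $\chi(s)=\tau^{-1}\chi_0(s/\tau)$.

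We look for a control supported in $[\ell,\ell+\tau]$, of the form $u(\ell+\tau-s)=P(\partial_s)\chi(s)$, where $P$ is a polynomial. Integration by parts gives
\[
\Pi_nw(\cdot,\ell+\tau)=e^{-\tau A_n}\Pi_nw(\cdot,\ell)+\Lambda P(A_n)b,\qquad\Lambda=\int_0^\tau\chi(s)e^{-sA_n}ds .
\]
Since $\tau\to0$ and $\tau\mu_n\le C$, the operator $\Lambda$ has a uniformly bounded inverse for large $n$. The left-hand side thus vanishes if $P(A_n)b=z$, for a certain $z\in H_n$ with $\|z\|_V\le Cn\|w^0\|$.

By Lemma \ref{spec}(iii), there is a polynomial $P_0$ of degree at most $k_0$, with coefficients $O(\|z\|_V)$, such that $P_0(A_0)b_0=\Pi z$. Let $m$ be the characteristic polynomial of $A_0$. Take $P=P_0+mP_1$, where $P_1$ is the Lagrange polynomial with
\[
P_1(\mu_k)=\frac{z_k/b_k-P_0(\mu_k)}{m(\mu_k)},\qquad k_0<k\le n .
\]
Then $P(A_n)b=z$ and $\deg P\le n$. The nodes are uniformly separated and bounded by $Cn^4$, and $|b_k|$ and $|m(\mu_k)|$ are bounded below. So the coefficients of $P$ are at most $e^{Cn\log n}\|w^0\|$.

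A bound of the same form follows for $\|u\|_\infty$, and then for $\|w(2\ell)\|_V$. At time $2\ell$ only the modes $k>n$ are present. Up to time $3\ell$ they are damped by a factor at most $e^{-\mu_{n+1}\ell}\le e^{-2n^{5/2}}$. This proves \eqref{step}.

{\bf Step 2: iteration.} Let $t_{n_0}=0$ and $t_{n+1}=t_n+3\ell_n$, so that $t_n$ has a finite limit $T_1$. On $[t_n,t_{n+1}]$, apply to \eqref{1} the control of Step 1 with $w^0=y(\cdot,t_n)$. The difference between $y$ and the linear solution solves \eqref{lin} with zero data, zero control and source $-N(y)$. By \eqref{Nest}, \eqref{linbound} and \eqref{step},
\[
\|y(t_{n+1})\|\le e^{-n^{5/2}}\|y(t_n)\|+Ce^{2n^2}\|y(t_n)\|^2 .
\]
If $n_0$ is large and $\|y_0\|\le e^{-3n_0^2}$, induction gives $\|y(t_n)\|\le e^{-3n^2}$ for all $n\ge n_0$. Then $|u|\le e^{-2n^2}$ on $[t_n,t_{n+1}]$. So $u$ extends continuously to $[0,T_1]$, and $y(\cdot,T_1)=0$.
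\end{proof}

\subsection{Stabilization of (\ref{1}) by a memory-type control}
Given $2<T_0<\Theta$, a threshold $\varrho>0$, a signal $g\in C_c^\infty(2,T_0)$ and a kernel $\alpha$, consider the law
\begin{equation}\label{law}
u(t)=\begin{cases}
\vartheta\,g(t),&0\le t<T_0,\\[1mm]
\displaystyle\int_0^{t-T_0}\alpha(s)\,y_x(0,t-s)\,ds,&T_0\le t<\Theta .
\end{cases}
\end{equation}
Here $\vartheta=1$ if
\[
\mathcal O:=\int_1^2\big(y_x(0,s)^2+y_{xxx}(0,s)^2\big)ds>\varrho,
\]
and $\vartheta=0$ otherwise. The same rule, shifted in time, is used on each interval $[k\Theta,(k+1)\Theta)$. The law is causal because $u=0$ on $[0,2]$. The proof below shows that the traces in $\mathcal O$ are classical.

\begin{theorem}\label{stab}
For every $\lambda>0$, one can choose $T_0$, $\Theta$, $\varrho$, $g$, a continuous kernel $\alpha$ and constants $C,\gamma>0$ such that the following holds. For every $y_0\in L^2(I)$, the closed-loop system \eqref{1}, \eqref{law} has a unique global solution, and
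\[
\|y(t)\|+|u(t)|\le Ce^{-\gamma t}\|y_0\|,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
{\bf Step 1: the kernel.} By Lemma \ref{spec}(iii), there are a linear form $K$ on $H_0$ and a vector $L\in H_0$ such that the two maps
\[
w\mapsto-A_0w+b_0Kw,\qquad w\mapsto-A_0w-w'(0)L
\]
have all their eigenvalues in the open left half-plane. Define an observer $\hat y$, with values in $V$ and zero initial datum, by
\[
\langle\hat y_t,\phi\rangle+a(\hat y,\phi)+u\,\phi'(0)=\big(y_x(0,t)-\hat y_x(0,t)\big)\langle L,\phi\rangle,\qquad u=K\Pi\hat y .
\]
By \eqref{interp}, the added terms are lower-order perturbations of $a$. So the observer generates a semigroup $\mathcal U(s)$ on $L^2(I)$, and
\[
u(t)=\int_0^t\alpha(s)\,y_x(0,t-s)\,ds,\qquad\alpha(s)=K\Pi\,\mathcal U(s)L .
\]

Suppose first that $y$ solves the linear system \eqref{lin}, and allow any initial datum for $\hat y$. The error $e=y-\hat y$ satisfies $e_t+Ae=-e_x(0,t)L$. Its component $(1-\Pi)e$ evolves freely and decays exponentially in $V$ for $t>0$. By the choice of $L$, the component $\Pi e$ decays exponentially too. By the choice of $K$, the same then holds for $\Pi y$, hence for $u$ and for $(1-\Pi)y$. So the linear evolution of $(y,\hat y)$ has norm at most $\frac14$ at some time $T_*$.

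For the nonlinear coupled system, the proof of Theorem \ref{wp} gives a unique global solution. Its norm in $\mathcal S_{T_*}\times\mathcal S_{T_*}$ is at most a constant times the norm of the data. By \eqref{Nest}, it differs from the linear solution by a quadratic term. Hence the evolution over a time $T_*$ halves the norm of small data. We conclude that, for some $r,\gamma_0>0$, this memory law gives
\begin{equation}\label{local}
\|y_0\|\le r\quad\Longrightarrow\quad\|y(t)\|+|u(t)|\le Ce^{-\gamma_0t}\|y_0\|\quad\hbox{for all }t\ge0 .
\end{equation}

{\bf Step 2: the signal and the threshold.} Let $g$ be the signal of Theorem \ref{main} for $\varepsilon=r$, delayed by $2$, and let $T_0$ be its final time. Put $r_1=re^{-\lambda^2T_0/2}$. We claim that there are $\varrho,r_2>0$ such that every solution with $u=0$ satisfies
\begin{equation}\label{detect}
\mathcal O\le\varrho\ \Longrightarrow\ \|y(2)\|\le r_1,\qquad\quad\mathcal O>\varrho\ \Longrightarrow\ \|y_0\|\ge r_2 .
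\end{equation}
The odd extension in $x$ of such a solution solves $\mathcal Ky=0$ on $(-1,1)$. By Theorem \ref{wp}, these solutions are bounded in the energy space on $\frac12\le t\le3$, independently of $y_0$. By interior parabolic regularity, they form a precompact family in $C^\infty((-1,1)\times(\frac12,3))$. By the Aubin--Lions lemma, the family is also precompact in $L^2(I\times(1,2))$.

Suppose that the first implication fails for every $\varrho$. Then there are solutions $y_n$ with $\|y_n(2)\|>r_1$ that converge to a smooth solution $y$ whose four Cauchy data vanish on $\{0\}\times(1,2)$. We use the following unique continuation property \cite{Is,SS}: a smooth function $v$ on $(-1,1)\times(1,2)$ that vanishes for $x<0$, and locally satisfies
\[
|v_t+v_{xxxx}|\le C(|v|+|v_x|+|v_{xx}|),
\]
vanishes identically. We apply it to the function equal to $y$ for $x\ge0$ and to $0$ for $x<0$. This function is smooth, because the equation forces all derivatives of $y$ to vanish at $x=0$. We obtain $y=0$ on $I\times(1,2)$. Hence
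\[
\|y_n(2)\|^2\le e^{\lambda^2}\int_1^2\|y_n(t)\|^2dt\longrightarrow0,
\]
a contradiction. This fixes $\varrho$. The same compactness shows that $\mathcal O\to0$ as $\|y_0\|\to0$, which gives $r_2$.

{\bf Step 3: one period.} If $\vartheta=0$, then \eqref{detect} and Theorem \ref{wp}(ii) give $\|y(T_0)\|\le r$. If $\vartheta=1$, the same bound holds by the choice of $g$. In both cases,
\[
\|y(t)\|+|u(t)|\le C\|y_0\|,\qquad0\le t\le T_0 .
\]
This follows from \eqref{linbound}, since $\|y_0\|\ge r_2$ when $\vartheta=1$. From time $T_0$ on, \eqref{local} applies. For large $\Theta$ we therefore have $\|y(\Theta)\|\le\frac12\|y_0\|$, for every $y_0$. Repeating this on each period proves the theorem with $\gamma=\Theta^{-1}\log2$.
\end{proof}

\section{Concluding discussion}\label{sec6}

When the far end carries the outflow conditions of \eqref{1}, the single actuator of \cite{CGSV} controls and stabilizes the KS equation globally, however many modes are unstable. The method gives no useful estimate of the control time or of the size of the signal. The law \eqref{law} needs a clock and a switch, and we do not claim that its kernel is positive or decreasing.

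The main question left open is the case of a hinged or clamped far end, still with one control. A large flow then forms a non-monotone layer at that end, and the sign arguments of Lemmas \ref{flush}, \ref{basin} and \ref{branch} no longer apply. It would also be interesting to know whether Theorem \ref{null} holds with $G=0$, where the control must in addition prevent blow-up.

\end{document}
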